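# A Short Hardness Proof for Temporal Shortest Path Interdiction

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal shortest path interdiction asks which arcs of a directed temporal graph should be removed, within a budget, to make the best remaining $s$-$t$-path as bad as possible. Boeckmann, Thielen, and Wittmann (SAND 2023) proved that the problem is strongly $\mathcal{NP}$-hard on acyclic graphs when paths are compared by duration or by traversal time.

We give a short proof of this theorem by a reduction from node cover that uses three arcs per node and one arc per edge. All removal costs are one, the budget is unchanged, and correctness follows from a single formula for the length of a path. The same construction excludes every constant approximation ratio below $2$ unless $\mathcal P=\mathcal{NP}$, where the original bound was $3/2$. For completeness, we also give brief proofs of the accompanying polynomial-time results: latest start and earliest arrival on arbitrary discrete-time temporal graphs, and duration and traversal time on extension-parallel ones.

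**2012 ACM Subject Classification** Theory of computation → Problems, reductions and completeness; Theory of computation → Shortest paths

**Keywords and phrases** Temporal Graphs, Interdiction, Node Cover, Inapproximability

## 1 Introduction

In a network that runs on a timetable, a traveler may want to leave late, to arrive early, to keep the whole trip short, or to spend little time in motion. Each of these goals defines a shortest path problem on a *temporal graph*. Each also defines an *interdiction problem*, in which an adversary with a limited budget cancels connections before the traveler chooses a route.

Boeckmann, Thielen, and Wittmann [5] showed that the first two interdiction problems are solvable in polynomial time. Their central result [5, Theorem 12] is that the other two are strongly $\mathcal{NP}$-hard, even on acyclic graphs. The purpose of this paper is to give a simpler proof of that theorem and of its refinements.

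### 1.1 Previous Work

We first describe the known hardness proofs for temporal graphs. The proof in [5] adapts a multicut reduction of Bentz [3] and starts from MAX2SAT. It uses variable gadgets, clause gadgets, three auxiliary terminal pairs, and three different removal costs. A case analysis relates short paths to the terminal pairs, and a counting argument shows that a good solution encodes a truth assignment. Unit costs are obtained afterwards by copying arcs.

Dondi and Lafond [6, Theorem 13] give a shorter reduction, from multiway cut, for the related problem of destroying all paths of bounded duration. They place the input graph at a single time step and attach its terminals to the source and the sink at staggered times. Their graphs are undirected and use edges that are protected against deletion, so the reduction does not yield the theorem for acyclic graphs.

For static graphs, reductions from node cover are classical. Bar-Noy, Khuller, and Schieber [1] use a chain of node gadgets and represent edges by shortcuts. Khachiyan et al. [8] start from node cover on tripartite graphs and exclude approximation ratios below $2$. Bazgan et al. [2, Theorem 1] adapt their construction to edge deletion in undirected graphs with unit lengths, treating the three node classes separately and protecting connections by bundles of parallel paths. One could also obtain temporal hardness by importing such a result, or the hardness of skew multicut on acyclic graphs [9], but this only moves the gadgets to another paper.

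### 1.2 Our Contribution

Our proof of the hardness theorem consists of the table and Lemma 3 in Section 3.2. Its only external ingredient is the $\mathcal{NP}$-hardness of node cover on general graphs [7].

The construction builds on earlier ideas. Representing a node by one arc and an edge by a shortcut goes back to [1]. Directing edges from lower to higher classes, so that using an edge makes a path short, is due to [8]. With three classes, our graph is essentially a timed version of theirs in which every node is split into an arc. Staggered times around a part of the graph in which no time passes appear in [5, 6].

Our contribution is a combination of these ideas from which the auxiliary steps disappear:

- Any numbering of the nodes can serve as the classes. Hence, the hardness proof needs no special version of node cover and no case distinction.
- Every arc can be charged to a node of the input graph. Hence, no arc has to be protected by a large cost or by parallel copies.

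The same graph gives the inapproximability results of [5] with the bound $2$ in place of $3/2$ (Corollaries 5 and 6). It also replaces the separate reduction that [5] uses for continuous time (Theorem 8).

To cover the whole classification, we include the polynomial-time cases, on which the hardness proof does not depend. Section 3.1 condenses the method of [5]. In Section 3.2.1, a recursion replaces the minimum cut computations used in [5] for extension-parallel graphs.

## 2 Problem Definition

We use the model and notation of [5]. A *temporal graph* $G=(V,R)$ is a directed multigraph with $m$ arcs. Each arc $r$ leads from a node $\alpha(r)$ to a node $\omega(r)$ and has a *start time* $\tau(r)\in\mathbb Q$ and a *traversal time* $\lambda(r)\in\mathbb Q_{\ge0}$. It *arrives* at time $\tau(r)+\lambda(r)$. We call $G$ *acyclic* if it has no directed cycle when times are ignored.

A *temporal $s$-$t$-path* is a directed walk $P=(r_1,\dots,r_k)$ from $s$ to $t$ in which no arc starts before the preceding one arrives. Its *trace* is its sequence of nodes. The *value* of $P$ is one of the following four quantities:

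| Objective | Value of $P$ | Better values are |
|---|---|---|
| latest start (LS) | $\tau(r_1)$ | larger |
| earliest arrival (EA) | $\tau(r_k)+\lambda(r_k)$ | smaller |
| shortest duration (SD) | $\tau(r_k)+\lambda(r_k)-\tau(r_1)$ | smaller |
| shortest traversal (ST) | $\lambda(r_1)+\dots+\lambda(r_k)$ | smaller |

▶ **Definition 1.** *Let $\mathrm{OBJ}\in\{\mathrm{LS},\mathrm{EA},\mathrm{SD},\mathrm{ST}\}$. An instance of T-OBJP-IP consists of a temporal graph, nodes $s\ne t$, removal costs $c:R\to\mathbb Q_{\ge0}$, and a budget $B\in\mathbb Q_{>0}$. A strategy is a set $S\subseteq R$ of total cost at most $B$. Its objective value is the best value of a temporal $s$-$t$-path avoiding $S$. If there is no such path, the objective value is $-\infty$ for LS and $+\infty$ otherwise. The task is to minimize the objective value for LS and to maximize it in the other three cases.*

The analogous problem on static graphs with nonnegative arc lengths is denoted by S-SP-IP.

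Both algorithms below use the *threshold test* for a number $\phi$: find a strategy that meets every $s$-$t$-path of value $\phi$ or better, or report that none exists. Suppose that a list of $l$ numbers, sorted from best to worst, contains the values of all $s$-$t$-paths. The tests become more demanding along the list, so binary search finds the last successful one with $\mathcal O(\log(l+1))$ tests. The strategy returned by this test is optimal. If no test succeeds, the empty strategy is optimal.

## 3 Polynomial-Time Algorithms and Complexity Results

We treat the two easy objectives first. We then prove the hardness theorem and its refinements, and finally turn to extension-parallel graphs.

### 3.1 Temporal Latest Start and Earliest Arrival Path Interdiction

For these two objectives, a threshold test is a minimum cut problem in a time-expanded graph (see [4, 5, 12]).

▶ **Theorem 2** (cf. [5, Theorems 6 and 10]). *After sorting the start and arrival times, T-LSP-IP and T-EAP-IP can be solved by $\mathcal O(\log(l+1))$ minimum cut computations in static graphs with $\mathcal O(m)$ nodes and arcs. Here, $l\le m$ is the number of distinct start times of arcs leaving $s$, or of distinct arrival times of arcs entering $t$, respectively.*

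**Proof.** These $l$ numbers include all path values, so it suffices to implement the threshold test for a given $\phi$. Time never decreases along a temporal path. Hence, a path has value $\phi$ or better exactly if all its arcs lie in
$$R'=\{r:\tau(r)\ge\phi\}\ \text{ for LS},\qquad R'=\{r:\tau(r)+\lambda(r)\le\phi\}\ \text{ for EA}.$$
If no arc of $R'$ leaves $s$ or none enters $t$, the empty strategy passes the test.

Otherwise, represent each $r\in R'$ by a static arc of cost $c(r)$ from $(\alpha(r),\tau(r))$ to $(\omega(r),\tau(r)+\lambda(r))$. For each node $v$, link the resulting copies of $v$ in chronological order by waiting arcs of cost $B+1$. Inserting or omitting waiting arcs translates between temporal $s$-$t$-paths in $R'$ and static walks from the first copy of $s$ to the last copy of $t$. Thus, the test succeeds exactly if a minimum cut between these two copies costs at most $B$. Such a cut contains no waiting arc and is the required strategy. ◀

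### 3.2 Temporal Shortest Duration and Shortest Traversal Path Interdiction

We reduce from node cover, which is $\mathcal{NP}$-hard [7].

> INSTANCE: A simple undirected graph $H=(U,E)$ and a positive integer $B\le|U|$.
>
> QUESTION: Does some set of at most $B$ nodes contain an endpoint of every edge?

Give each node $v\in U$ a *level* $h(v)\in\{0,\dots,q\}$ such that adjacent nodes have different levels. For now, it is enough to number the nodes from $0$ to $q=|U|-1$.

The temporal graph $G$ has the nodes $s$ and $t$, and two nodes $x_v,y_v$ for every $v\in U$. Its arcs are listed below and illustrated in Figure 1. Every arc has removal cost one, and the budget is $B$. The last column is used only in the analysis.

| Arc | Present for | Start time | Traversal time | Owner |
|---|---|---|---|---|
| $(s,x_v)$ | $v\in U$ | $-h(v)$ | $h(v)$ | $v$ |
| $(x_v,y_v)$ | $v\in U$ | $0$ | $0$ | $v$ |
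| $(y_v,t)$ | $v\in U$ | $0$ | $q-h(v)$ | $v$ |
| $(y_u,x_v)$ | $\{u,v\}\in E$ with $h(u)<h(v)$ | $0$ | $0$ | $u$ |

```
        h(u)            0           q-h(u)
   +----------> x_u ---------> y_u ----------+
   |                            |            v
   s             +------ 0 -----+            t
   |             v                           ^
   +----------> x_v ---------> y_v ----------+
        h(v)            0           q-h(v)
```

**Figure 1** The part of $G$ belonging to an edge $\{u,v\}$ with $h(u)<h(v)$. The labels are traversal times.

▶ **Lemma 3.** *For both T-SDP-IP and T-STP-IP, the following holds. If $H$ has a node cover of size at most $B$, then some strategy has objective value at least $q$. Otherwise, every strategy has objective value at most $q-1$.*

**Proof.** The $s$-$t$-paths of $G$ are exactly those with trace
$$(s,x_{v_1},y_{v_1},\dots,x_{v_k},y_{v_k},t),$$
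where $k\ge1$ and $v_1,\dots,v_k$ is a path in $H$ with increasing levels. Such a path enters and leaves each inner node at time $0$, so it is temporal and never waits. Its duration and its traversal time both equal
$$q-\bigl(h(v_k)-h(v_1)\bigr).\tag{1}$$
This is $q$ if $k=1$, and at most $q-1$ if $k\ge2$.

Given a node cover $C$ with $|C|\le B$, remove the arcs $(x_v,y_v)$ with $v\in C$. This destroys every path with $k\ge2$, because $C$ contains $v_1$ or $v_2$. The objective value is therefore at least $q$.

Now suppose that there is no such cover, and let $S$ be any strategy. The arcs of $S$ have at most $B$ owners, so some edge $\{u,v\}$, say with $h(u)<h(v)$, has neither endpoint among them. Every arc of the path with trace $(s,x_u,y_u,x_v,y_v,t)$ is owned by $u$ or $v$. This path therefore avoids $S$, and its value is at most $q-1$. ◀

▶ **Theorem 4** (cf. [5, Theorem 12]). *T-SDP-IP and T-STP-IP are strongly $\mathcal{NP}$-hard, even on acyclic graphs with unit removal costs and without parallel arcs.*

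**Proof.** The graph $G$ has $3|U|+|E|$ arcs, no two of them parallel, and all numbers in the instance are integers of absolute value at most $|U|$. Listing $s$, then the pairs $x_v,y_v$ by increasing level, and then $t$ gives a topological order. Lemma 3 shows that the reduction is correct. ◀

This completes the proof of the main theorem. To obtain inapproximability, we only have to use fewer levels. Poljak's subdivision argument [10] reduces their number to three.

▶ **Corollary 5.** *Unless $\mathcal P=\mathcal{NP}$, neither T-SDP-IP nor T-STP-IP has a polynomial-time approximation algorithm with a constant ratio $\rho<2$, even under the restrictions of Theorem 4.*

**Proof.** Replacing an edge $\{u,v\}$ by a path $u,a,b,v$ with new nodes $a,b$ increases the minimum size of a node cover by exactly one. Indeed, a cover of the old graph contains, say, $u$, and adding $b$ covers the new graph. Conversely, a cover of the new graph contains $a$ or $b$. If it contains both, replace them by $u$. If it contains only one of them, it also contains $u$ or $v$, and the new node can be dropped.

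Subdivide every edge of $H$ in this way and increase $B$ by $|E|$. Give the original nodes level $0$, the nodes $a$ level $1$, and the nodes $b$ level $2$. By Lemma 3 with $q=2$, the optimum is at least $2$ for yes-instances and at most $1$ for no-instances. A $\rho$-approximate strategy thus has objective value greater than $1$ exactly for yes-instances. This value can be found by a static shortest path computation, since all $s$-$t$-paths of $G$ are temporal and none waits. ◀

As in [5], the results persist under two further restrictions on the traversal times.

▶ **Corollary 6.** *Theorem 4 and Corollary 5 remain true*

1. *for T-SDP-IP if all traversal times are zero, and*
2. *for both problems if all traversal times are strictly positive.*

**Proof.** We keep the graph from Corollary 5, where $q=2$, and change only the times.

For the first claim, let each arc $(y_v,t)$ start at time $2-h(v)$, and set all traversal times to zero. Every $s$-$t$-path remains temporal and keeps its duration.

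For the second claim, fix a rational $\varepsilon>0$ and put
$$\theta(x_v)=(2h(v)+1)\varepsilon,\qquad\theta(y_v)=(2h(v)+2)\varepsilon.$$
For each node $w\notin\{s,t\}$, let all incoming arcs arrive and all outgoing arcs start at time $\theta(w)$. Let $(s,x_v)$ still start at time $-h(v)$, and let $(y_v,t)$ arrive at time $2-h(v)+7\varepsilon$.

The values of $\theta$ lie in $[\varepsilon,6\varepsilon]$ and strictly increase along arcs, so all traversal times are positive. Every $s$-$t$-path is still temporal and never waits, and its value exceeds (1) by exactly $7\varepsilon$. The two bounds in Lemma 3 therefore become $2+7\varepsilon$ and $1+7\varepsilon$. Their ratio exceeds any given $\rho<2$ if $\varepsilon$ is small enough. Multiplying all times by the denominator of $\varepsilon$ makes them integers of constant size. ◀

#### 3.2.1 Polynomial-Time Solvability on Extension-Parallel Graphs

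*Extension-parallel* graphs, each with a source and a sink, are built from single arcs by two operations. A *parallel composition* takes two disjoint graphs and merges their sources and their sinks. An *extension* attaches one new arc before the source or after the sink. The source and sink of the final graph are $s$ and $t$.

These operations form a rooted construction tree whose leaves are single arcs. Such a tree can be obtained in linear time from a series-parallel decomposition [11] by rebracketing each maximal chain of series compositions, in which all factors but at most one are single arcs. We apply the usual minimum cut recursion for series-parallel graphs to this tree (compare the dynamic program in [2, Theorem 6]).

▶ **Theorem 7** (cf. [5, Theorem 17]). *On extension-parallel graphs, T-SDP-IP, T-STP-IP, and S-SP-IP can be solved with $\mathcal O(m^2)$ arithmetic operations.*

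**Proof.** By induction on the construction, the static $s$-$t$-paths correspond bijectively to the leaves. The path of a leaf consists of its arc and the arcs added by the extensions above it. In $\mathcal O(m^2)$ steps, we can therefore list all of these at most $m$ paths, check which are temporal, and compute their values.

For a threshold test, mark a leaf if its path has value at most $\phi$ and, for the temporal problems, is temporal. For a tree node $z$, let $f(z)$ be the minimum cost of a set of arcs from the subgraph built at $z$ that meets the paths of all marked leaves in the subtree of $z$.

- At a leaf with arc $r$, we have $f(z)=c(r)$ if the leaf is marked, and $f(z)=0$ otherwise.
- At a parallel composition of $z_1$ and $z_2$, we have $f(z)=f(z_1)+f(z_2)$, since no arc of one part lies on a path through the other.
- At an extension of $z_1$ by an arc $r$, we have $f(z)=\min\{c(r),f(z_1)\}$, since $r$ lies on all the paths in question.

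The test succeeds exactly if the value at the root is at most $B$, and tracing back the minima yields a strategy. Each test takes $\mathcal O(m)$ steps, so binary search stays within the claimed bound. ◀

## 4 Extensions

The graph from Section 3.2 also gives the hardness results for the two modified models considered in [5].

### 4.1 Continuous Time Availability of Arcs

In a *continuous-time temporal graph*, each arc has a closed *availability interval* instead of a start time. A temporal path may enter the arc at any time in this interval that is not earlier than the arrival of the preceding arc.

▶ **Theorem 8** (cf. [5, Theorem 18]). *It is strongly $\mathcal{NP}$-hard to decide whether all temporal $s$-$t$-paths of an acyclic continuous-time temporal graph can be destroyed by removing at most $B$ arcs.*

**Proof.** Take the nodes and arcs of $G$ from Section 3.2. Give $(s,x_v)$ the interval $[0,0]$ and traversal time $h(v)$. Give $(y_v,t)$ the interval $[-1,h(v)-1]$ and traversal time $0$. All other arcs receive the interval $[0,q]$ and traversal time $0$.

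Along the route through $v_1,\dots,v_k$, the earliest possible arrival at $y_{v_k}$ is at time $h(v_1)$. The route can thus be completed exactly if $h(v_1)\le h(v_k)-1$, that is, if $k\ge2$. By (1) and Lemma 3, these routes can all be met by at most $B$ arcs exactly if $H$ has a node cover of size at most $B$. ◀

### 4.2 Waiting Time Constraints

We return to discrete time. For $\Delta\ge0$, a temporal path is *$\Delta$-restless* if each arc after the first starts at most $\Delta$ time units after the preceding one arrives.

▶ **Corollary 9.** *For every $\Delta\ge0$, Theorems 4 and 7, Corollary 5, and the second part of Corollary 6 remain true for T-SDP-IP and T-STP-IP if only $\Delta$-restless paths are admitted.*

**Proof.** No $s$-$t$-path waits in the instances used for these hardness results. In the algorithm of Theorem 7, mark a leaf only if its path is also $\Delta$-restless. ◀

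## 5 Conclusion

The hardness of shortest duration and shortest traversal path interdiction comes down to formula (1). Because the value of a path can depend on both its first and its last arc, it can reveal whether the path has changed level, and thus whether it has used an edge of the input graph. Destroying all such paths is the node cover problem. For latest start and earliest arrival, the paths to be destroyed are instead all the temporal $s$-$t$-paths of one subgraph, and a minimum cut suffices.

We have not determined the best possible approximation ratio for the two hard problems. It would be interesting to know whether an equally elementary reduction can exclude ratios above $2$.
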